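# A short convergence proof for a three-operator splitting algorithm, with a corrected stepsize range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moudafi proposed a dual splitting algorithm, with parameters $\alpha_k>0$, for finding a zero of the sum of three maximal monotone operators on a real Hilbert space, one of which has a $\tau$-cocoercive inverse. His convergence theorem is false in the printed range $\alpha_k\in\,]\varepsilon,1/\tau-\varepsilon[$. We prove all of its conclusions when a zero exists and $1/\alpha_k\in[\varepsilon,\tau-\varepsilon]$, which is the range his own estimate calls for. The proof squares the two equations of the iteration and passes to the limit in the definition of monotonicity. It quotes no property of resolvents beyond their existence, and no convergence theorem. Neither endpoint of the range can be removed.

**Key Words and Phrases:** Maximal monotone operators, splitting algorithms, duality, cocoercivity, Fejér monotonicity, convex minimization.

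**2020 Mathematics Subject Classification:** 47H05, 47J25, 65K10, 90C25.

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space, and give $H\times H$ its product inner product. An operator $M:H\to2^H$ is monotone if $\langle x-y,\xi-u\rangle\ge0$ whenever $\xi\in Mx$ and $u\in My$. It is maximal monotone if, in addition,

$$\big(\langle x-y,\xi-u\rangle\ge0\ \text{ for all }(y,u)\in\operatorname{gph}M\big)\ \Longrightarrow\ \xi\in Mx.$$

Its Yosida approximate of index $\alpha>0$ is $M_\alpha=(\alpha I+M^{-1})^{-1}$. A map $T:H\to H$ is $\tau$-cocoercive, where $\tau>0$, if

$$\langle Tp-Tq,p-q\rangle\ge\tau\|Tp-Tq\|^2\qquad\text{for all }p,q\in H.$$

A sequence $(z_k)$ is Fejér monotone with respect to a set $S$ if $\|z_k-z\|$ is nonincreasing for each $z\in S$. It is asymptotically regular if $\|z_{k+1}-z_k\|\to0$.

We fix maximal monotone operators $A,B,C$ on $H$ such that $A^{-1}$ is $\tau$-cocoercive, and consider the problem

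$$\text{find }x^*\in H\text{ such that }0\in Ax^*+Bx^*+Cx^*.\tag{1.1}$$

Building on the duality of Attouch and Théra [2], Moudafi [7] associates with (1.1) the system

$$A^{-1}(-\xi^*-\eta^*)\in B^{-1}\xi^*\cap C^{-1}\eta^*.\tag{1.2}$$

Let $S$ be its solution set. A pair $(\xi^*,\eta^*)$ lies in $S$ exactly when, for some $x^*$,

$$-\xi^*-\eta^*\in Ax^*,\qquad \xi^*\in Bx^*,\qquad \eta^*\in Cx^*.\tag{1.3}$$

Likewise, $x^*$ solves (1.1) exactly when (1.3) holds for some pair. Starting from any $(\xi_0,\eta_0)$, the algorithm of [7] computes

$$v_k=A^{-1}(-\xi_k-\eta_k),\qquad \xi_{k+1}=B_{\alpha_k}(\alpha_k\xi_k+v_k),\qquad \eta_{k+1}=C_{\alpha_k}(\alpha_k\eta_k+v_k).\tag{1.4}$$

Its convergence is the subject of [7, Theorem 2.2], which assumes $\alpha_k\in\,]\varepsilon,1/\tau-\varepsilon[$. **That statement cannot be proved as printed**, since all its conclusions fail in Example 2.3 below. The estimate in [7] needs $\tau-1/\alpha_k>0$, so the restriction belongs on the stepsize

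$$\gamma_k:=1/\alpha_k .$$

We prove the theorem for $\gamma_k\in[\varepsilon,\tau-\varepsilon]$, keeping all the other hypotheses and all the conclusions.

The corrected statement is not new. Iteration (1.4) is the forward-backward method on $H\times H$ for $B^{-1}\times C^{-1}$ and the $\tau/2$-cocoercive map $(\xi,\eta)\mapsto-(v,v)$, where $v=A^{-1}(-\xi-\eta)$. Such dual methods go back to Gabay [5] and, with variable stepsizes, to Tseng [11]. Combettes and Vũ [4, Sections 4 and 5] give a general treatment. We use none of these results. Our aim is a shorter self-contained proof, which we compare with earlier ones in Section 4.

Section 2 takes only two facts for granted, and the first serves only to define the iterates.

**Fact 1** (Minty [6]). If $M$ is maximal monotone and $\alpha>0$, then $M_\alpha$ is single-valued and defined on all of $H$.

**Fact 2.** A bounded sequence in a Hilbert space has a weakly convergent subsequence. Hence it converges weakly if it has only one weak sequential cluster point.

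By the definition of $B_\alpha$ and $C_\alpha$, iteration (1.4) says that there are points $b_{k+1},c_{k+1}\in H$ with

$$\xi_{k+1}+\gamma_kb_{k+1}=\xi_k+\gamma_kv_k,\qquad \eta_{k+1}+\gamma_kc_{k+1}=\eta_k+\gamma_kv_k,\tag{1.5}$$

and such that

$$-\xi_k-\eta_k\in Av_k\ \ (k\ge0),\qquad \xi_k\in Bb_k,\quad \eta_k\in Cc_k\ \ (k\ge1).\tag{1.6}$$

Now (1.6) is (1.3) with three points $v_k,b_k,c_k$ in place of the single point $x^*$. The proof shows that these three points merge.

## 2. Main convergence results

**Proposition 2.1.** *Let $(x^*,\xi^*,\eta^*)$ satisfy (1.3), and put $\Gamma_k=\|\xi_k-\xi^*\|^2+\|\eta_k-\eta^*\|^2$. For any positive stepsizes and every $k\ge0$,*

$$2\gamma_k(\tau-\gamma_k)\|v_k-x^*\|^2+\gamma_k^2\big(\|b_{k+1}-x^*\|^2+\|c_{k+1}-x^*\|^2\big)\le\Gamma_k-\Gamma_{k+1}.\tag{2.1}$$

*Proof.* Let a bar denote subtraction of $\xi^*$ from $\xi_k$, of $\eta^*$ from $\eta_k$, and of $x^*$ from $v_k,b_k,c_k$. Both equations (1.5) remain true with bars. Take their squared norms and add:

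$$\begin{aligned}
&\Gamma_{k+1}+\gamma_k^2\big(\|\bar b_{k+1}\|^2+\|\bar c_{k+1}\|^2\big)+2\gamma_k\big(\langle\bar\xi_{k+1},\bar b_{k+1}\rangle+\langle\bar\eta_{k+1},\bar c_{k+1}\rangle\big)\\
&\qquad=\Gamma_k+2\gamma_k^2\|\bar v_k\|^2+2\gamma_k\langle\bar\xi_k+\bar\eta_k,\bar v_k\rangle .
\end{aligned}$$

By (1.3) and (1.6), the inner products on the left are nonnegative because $B$ and $C$ are monotone. The one on the right is at most $-\tau\|\bar v_k\|^2$ because $A^{-1}$ is $\tau$-cocoercive. ∎

**Theorem 2.2.** *Let $A,B,C$ be maximal monotone, with $A^{-1}$ $\tau$-cocoercive, and suppose that (1.1) has a solution. Let $\varepsilon>0$ and $1/\alpha_k\in[\varepsilon,\tau-\varepsilon]$ for all $k$. Then the sequences generated by (1.4) have the following properties.*

1. *$(\xi_k,\eta_k)$ is Fejér monotone with respect to $S$.*
2. *$(v_k)$ converges in norm to the solution $x^*$ of (1.1), which is unique.*
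3. *$(\xi_k)$ and $(\eta_k)$ are asymptotically regular.*
4. *$(\xi_k,\eta_k)$ converges weakly to a point of $S$.*

*Proof.* Take any triple satisfying (1.3). The coefficients on the left of (2.1) are at least $\varepsilon^2$. So $(\Gamma_k)$ is nonincreasing, $\Gamma_k-\Gamma_{k+1}\to0$, and

$$v_k\to x^*,\qquad b_k\to x^*,\qquad c_k\to x^*\qquad\text{in norm}.$$

The triple was arbitrary, so this proves (1) and (2). Assertion (3) follows from (1.5), because $\gamma_k\le\tau$.

By (1), $z_k:=(\xi_k,\eta_k)$ is bounded. Let $z=(\xi,\eta)$ be the weak limit of a subsequence. For $(y,u)\in\operatorname{gph}B$, (1.6) gives $\langle b_k-y,\xi_k-u\rangle\ge0$. Along the subsequence, the first factor converges in norm and the second weakly. Thus $\langle x^*-y,\xi-u\rangle\ge0$, and $\xi\in Bx^*$ by maximality. The other two inclusions in (1.6) give in the same way $\eta\in Cx^*$ and $-\xi-\eta\in Ax^*$. Hence $z\in S$.

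If $z$ and $z'$ are two such limits, then by (1) the sequence

$$\|z_k-z'\|^2-\|z_k-z\|^2=\|z-z'\|^2+2\langle z_k-z,z-z'\rangle$$

converges. It tends to $\|z-z'\|^2$ along one subsequence and to $-\|z-z'\|^2$ along the other. So $z=z'$, and Fact 2 yields (4). ∎

The proof is complete. The next example only explains the change in the stepsize range.

**Example 2.3.** Let $H=\mathbb R$ and $A=\tau I$, and let $B=C$ be the maximal monotone operator with graph $\{0\}\times\mathbb R$. Then $A^{-1}$ is $\tau$-cocoercive, and $x^*=0$ is the solution of (1.1). Since $b_k=c_k=0$, equations (1.5) give

$$\xi_{k+1}-\xi_k=\eta_{k+1}-\eta_k=\gamma_kv_k,\qquad v_{k+1}=(1-2\gamma_k/\tau)\,v_k .$$

Start with $\xi_0+\eta_0\ne0$, so that $v_0\neq0$.

- If $\alpha_k\in\,]\varepsilon,1/\tau-\varepsilon[$, as printed in [7], then $2\gamma_k/\tau-1>(1+\tau\varepsilon)/(1-\tau\varepsilon)>1$. Hence $|v_k|$, $|\xi_{k+1}-\xi_k|$ and $\|z_k\|$ tend to infinity. All four conclusions fail, for every sequence $(\alpha_k)$ in that range.
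- If $\gamma_k\equiv\tau$, then $v_k=(-1)^kv_0$. So the upper bound $\tau-\varepsilon$ cannot be replaced by $\tau$.
- If $\gamma_k=2^{-k-2}\tau$, then $v_k\to v_0\prod_{j\ge1}(1-2^{-j})\ne0$. So the lower bound cannot be replaced by $\gamma_k>0$.

## 3. Convex minimization

Let $f,g,h:H\to\,]-\infty,+\infty]$ be proper, closed and convex, with conjugates $f^*,g^*,h^*$. We use the following standard results from [3]:

- $\partial f$ is maximal monotone, with inverse $\partial f^*$.
- $\operatorname{prox}_{\gamma f}=(I+\gamma\partial f)^{-1}$ for $\gamma>0$.
- An $L$-Lipschitz gradient of a convex function on $H$ is $1/L$-cocoercive (the Baillon–Haddad theorem).

When $f^*$ is differentiable and $(A,B,C)=(\partial f,\partial g,\partial h)$, iteration (1.4) becomes

$$v_k=\nabla f^*(-\xi_k-\eta_k),\quad \xi_{k+1}=\operatorname{prox}_{\gamma_kg^*}(\xi_k+\gamma_kv_k),\quad \eta_{k+1}=\operatorname{prox}_{\gamma_kh^*}(\eta_k+\gamma_kv_k).\tag{3.1}$$

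**Theorem 3.1.** *Suppose that $f^*$ has an $L$-Lipschitz gradient on $H$, with $L>0$, and that $0\in\partial f(x^*)+\partial g(x^*)+\partial h(x^*)$ for some $x^*$. Let $\varepsilon>0$ and $\gamma_k\in[\varepsilon,1/L-\varepsilon]$ for all $k$. Then $x^*$ minimizes $f+g+h$, the sequence $(v_k)$ in (3.1) converges in norm to $x^*$, and $(\xi_k,\eta_k)$ converges weakly to a solution of (1.2).*

*Proof.* Adding the three subgradient inequalities at $x^*$ shows that $x^*$ is a minimizer. The rest is Theorem 2.2 with $\tau=1/L$. ∎

Under the qualification condition assumed in [7, Section 3], the hypothesis on $x^*$ says just that a minimizer exists. The range printed in [7, Theorem 3.1] needs the same correction as before, since Example 2.3 is the case where $f(x)=\tau x^2/2$ and $g=h$ is the indicator function of $\{0\}$.

## 4. Concluding remarks

**What is borrowed.** Inequality (2.1) is the estimate of [7, Proposition 2.1] in other variables, and is a special case of the estimate in [4, (4.12)]. The last two paragraphs of the proof of Theorem 2.2 write out the classical closedness argument for maximal monotone graphs and the argument of Opial [8].

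Some argument of this last kind is needed. When $A^{-1}=0$ and $C=0$, the theorem contains the weak convergence of the proximal point algorithm [9] for $B^{-1}$, with stepsizes bounded away from zero and infinity.

**What is saved.** Working with (1.5) and (1.6) makes the estimate a single expansion whose remainders are exactly the three primal errors. It also places the three inclusions at the same iterate, so one limit argument handles $A$, $B$ and $C$ alike, without asymptotic regularity. The following steps of earlier proofs disappear.

- The proof in [7] recasts (1.2) as a fixed-point system and uses the cocoercivity of the Yosida approximates. It then needs asymptotic regularity to pass to the limit.
- The proof of [4, Theorem 4.1], even without errors or variable metrics, uses a fixed-point characterization, firm nonexpansiveness of resolvents, maximality of cocoercive maps and asymptotic regularity. Applying it to (1.4) also requires checking its hypotheses on $H\times H$.
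- Svaiter's proof [10] passes through enlargements of monotone operators, a transportation formula and approximate resolvents.
- The direct proof of Aragón-Artacho and Torregrosa-Belén [1], for a constant stepsize, uses Young's inequality and the maximality of a sum with a skew operator. It needs a further estimate for the strong convergence.

The results of [1, 4, 10] are more general than Theorem 2.2, and the comparison concerns this theorem only. The gain is a shorter argument with fewer ingredients, within the classical Fejér–Opial scheme. Arguing directly from monotonicity is itself an old idea. It is used in [1] and, as we recall it, in Tseng's analysis [11], with which we have not made a line-by-line comparison.
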